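\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\RR{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Nc{\mathcal{N}}
\def\dd{\,\mathrm{d}}

\title{The Stationary Default Rate of a Large Banking System:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the mean-field model of bank default and recovery of Elie, Ichiba and Lauri\`ere, and give a short proof of their theorem on the stationary density and its default rate $e_0$. We first write the mass of a candidate density as an expectation over one uniform and one exponential random variable. The inequality $e^z\ge 1+z$ then gives at once the existence of $e_0$ and the bound $e_0\le 1/x_0^2$, where $x_0$ is the mean reserve. This improves the original estimate. The same inequality yields uniqueness through a single change of sign. As a by-product, we show that $e_0$ decreases with the mean reserve and with the strength of mean reversion.
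\end{abstract}

\section{Introduction}

When a bank fails, its losses are passed on to the other banks and bring them closer to failure. The rate of defaults therefore feeds back on itself. A basic question is whether a large system, in which failed banks are replaced by new ones, can sustain a constant default rate, and whether it can sustain more than one.

\textsc{Elie, Ichiba and Lauri\`ere} \cite{EIL} examined this question in a model related to integrate-and-fire networks of neurons \cite{CCP,DIRT}; see \cite{CR} for a survey of the latter. In the mean-field limit, the reserve $\mathcal X_t\ge0$ of a typical bank follows
\begin{equation}\label{eq:MF}
\mathcal X_t=\mathcal X_0-a\int_0^t(\mathcal X_s-x_0)\dd s+W_t
+x_0\big(\mathcal M_t-\E[\mathcal M_t]\big)\,;\quad t\ge0 .
\end{equation}
Here $W$ is a Brownian motion, $a\ge0$ is the strength of mean reversion, $x_0=\E[\mathcal X_0]>0$, and $\mathcal M_t$ counts the defaults, i.e., the hits of $0$, up to time $t$. Each default restarts the bank from $x_0$. Theorem~5 of \cite{EIL} gives an explicit stationary density for \eqref{eq:MF}, characterizes the default rate $e_0$ as the unique root of a scalar equation, and bounds this root from above. The explicit equilibrium of their mean field game is built on this result.

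The density itself comes from a linear ODE, and the difficulty lies in the scalar equation. For this equation, the argument in \cite[Appendix~B]{EIL} has three parts: two-sided Gaussian tail estimates with an auxiliary parameter for existence, a study of the derivative of a double integral for uniqueness, and an estimate of the auxiliary parameter for the upper bound. We need none of them. The equation can be written as
\[
\E\big[e^{aS(2U-S)}\big]=1 ,
\]
where $U$ is uniform on $(0,x_0)$ and $S$ is an independent exponential variable of rate $2x_0e_0$. The exponent is centered when $e_0=1/x_0^2$, which settles existence and the upper bound together. Given $S=s$, it has nonnegative mean for $s\le x_0$ and is decreasing in $s$ for $s\ge x_0$, which leads to uniqueness.

Two ingredients are borrowed. The integration of the stationary equation and the expression of the mass as a Laplace integral appear in \textsc{C\'aceres, Carrillo and Perthame} \cite[(3.2) and (3.7)]{CCP}; our expectation is a probabilistic reading of their formula. The principle that one change of sign allows at most one zero of a Laplace transform is the simplest case of \textsc{Laguerre}'s extension of Descartes' rule of signs \cite{Lag}, \cite[Part~V]{PS}. Both are derived below in a few lines, so that the proof relies on no outside result.

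We state the theorem in section~\ref{sec:statement} and prove it in section~\ref{sec:proof}. Section~\ref{sec:neuron} compares it with what is known for neurons, and section~\ref{sec:param} describes how $e_0$ varies with $a$ and $x_0$. For completeness, Appendix~\ref{sec:blowup} treats the other theorem of \cite{EIL}, on blow-up.

\section{Stationary Fokker-Planck equation}

\subsection{Explicit solution and default rate}\label{sec:statement}

Fix $x_0>0$ and $a\ge0$. A stationary state of \eqref{eq:MF} consists of a number $e_0$ and a continuous function $p$ on $[0,\infty)$ such that
\begin{equation}\label{eq:FP}
\frac{\mathrm d}{\mathrm dx}\big[(-a(x-x_0)-x_0e_0)\,p(x)\big]-\frac12\,p''(x)=e_0\,\delta_{x_0}
\end{equation}
in the sense of distributions on $(0,\infty)$, with the boundary conditions
\begin{equation}\label{eq:BC}
p(0)=0,\qquad \frac12\,p'(0)=e_0,\qquad
\lim_{x\to\infty}x\,p(x)=\lim_{x\to\infty}p'(x)=0 ,
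\end{equation}
and the constraints on the mass and the mean
\begin{equation}\label{eq:norm}
\int_0^\infty p(x)\dd x=1,\qquad \int_0^\infty x\,p(x)\dd x=x_0 .
\end{equation}
As in \cite{EIL}, we write $\Nc(z)=\int_{-\infty}^z e^{-x^2/2}\dd x$.

\begin{theorem}\label{thm:main}
The problem \eqref{eq:FP}--\eqref{eq:norm} has exactly one solution $(p,e_0)$, and
\begin{equation}\label{eq:p}
p(x)=2e_0\Big(\int_0^{\min(x,x_0)}e^{ay^2+2x_0(e_0-a)y}\dd y\Big)\,
e^{-ax^2-2x_0(e_0-a)x}\,;\quad x\ge0 .
\end{equation}

{\bf (i)} If $a>0$, then $e_0$ is the only real root of
\begin{equation}\label{eq:e0}
\frac{e_0}{a}\int_{(\sqrt{2/a}\,e_0-\sqrt{2a})\,x_0}^{\sqrt{2/a}\,e_0x_0}
e^{y^2/2}\,\Nc(-y)\dd y=1 ,
\end{equation}
and it satisfies
\begin{equation}\label{eq:bound}
0<e_0<\frac1{x_0^2}\,.
\end{equation}

{\bf (ii)} If $a=0$, then $e_0=1/x_0^2$.
\end{theorem}

This contains \cite[Theorem~5]{EIL}. Indeed, the estimate given there for $a>0$ is
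\[
0<e_0<\max\Big(\frac{2a}{\log(2ax_0^2)}\,,\ \frac{e^2(1+2ax_0^2)-1}{2x_0^2}\Big),
\]
and it follows from \eqref{eq:bound}, since the second entry exceeds $(e^2-1)/(2x_0^2)>3/x_0^2$.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{proof}
{\bf Integration of the equation}:
Let $\lambda$ be a candidate value of $e_0$, and put $V(x)=ax^2+2x_0(\lambda-a)x$. Then \eqref{eq:FP} reads $(p'+V'p)'=-2\lambda\,\delta_{x_0}$. Together with the two conditions at the origin, this is equivalent to
\begin{equation}\label{eq:flux}
p'+V'p=2\lambda\,\mathbf 1_{[0,x_0)},\qquad p(0)=0 ,
\end{equation}
whose only solution is
\[
p_\lambda(x)=2\lambda\int_0^{\min(x,x_0)}e^{V(y)-V(x)}\dd y .
\]
This is \eqref{eq:p}. Neither \eqref{eq:norm} nor \eqref{eq:e0} can hold if $\lambda\le0$, so we take $\lambda>0$. Beyond $x_0$ the function $p_\lambda$ is a multiple of $e^{-V}$, hence the conditions at infinity are satisfied. Only \eqref{eq:norm} is left to check.

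\medskip
\noindent{\bf Probabilistic representation}:
Let $U$ be uniform on $(0,x_0)$, and let $S$ be an independent exponential variable of rate $k=2x_0\lambda$. For $y=x_0-u$ and $x=y+s$ we have $V(y)-V(x)=-ks+as(2u-s)$. Thus, for every measurable $f\ge0$,
\begin{equation}\label{eq:rep}
\begin{split}
\int_0^\infty f(x)\,p_\lambda(x)\dd x
&=2\lambda\int_0^{x_0}\!\!\int_y^\infty f(x)\,e^{V(y)-V(x)}\dd x\dd y\\
&=\E\big[f(x_0-U+S)\,e^{aS(2U-S)}\big].
\end{split}
\end{equation}
In particular, the mass of $p_\lambda$ is $m(\lambda)=\E[e^{aS(2U-S)}]$.

\medskip
\noindent{\bf (i)} Suppose that $a>0$.

\smallskip
\noindent{\bf Equation for $e_0$}:
Integrating \eqref{eq:flux} over $(0,\infty)$ gives
\[
a\int_0^\infty(x-x_0)\,p_\lambda(x)\dd x=x_0\lambda\,\big(1-m(\lambda)\big),
\]
so \eqref{eq:norm} is equivalent to $m(\lambda)=1$. Next, $V=w^2/2+\text{constant}$ for the affine function $w(x)=\sqrt{2a}\,(x-x_0)+\sqrt{2/a}\,\lambda x_0$. Taking $f=1$ and the new variables $w(x)$, $w(y)$ in the double integral \eqref{eq:rep}, we get
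\begin{equation}\label{eq:mills}
m(\lambda)=\frac\lambda a\int_{w(0)}^{w(x_0)}e^{v^2/2}\,\Nc(-v)\dd v .
\end{equation}
Hence $m(e_0)=1$ is precisely \eqref{eq:e0}.

\smallskip
\noindent{\bf Existence and upper bound}:
By \eqref{eq:mills}, $m$ is continuous and $m(0+)=0$. For $\lambda=1/x_0^2$ we have $k=2/x_0$, so that
\[
\E[S(2U-S)]=\frac{x_0}{k}-\frac{2}{k^2}=0 .
\]
Since $e^z>1+z$ for $z\ne0$, this gives $m(1/x_0^2)>1$. Therefore $m(e_0)=1$ for some $e_0\in(0,1/x_0^2)$.

\smallskip
\noindent{\bf Uniqueness}:
Consider the bounded continuous function $g(s)=\E[e^{as(2U-s)}]$, $s>0$. For $s\le x_0$, the same inequality gives
\[
g(s)>1+as(x_0-s)\ge1 .
\]
For $s\ge x_0$, the quantity $s(2U-s)=U^2-(s-U)^2$ decreases strictly to $-\infty$, so $g$ decreases strictly to $0$. Hence there is $s_*>x_0$ such that $g(s)-1$ has the sign of $s_*-s$ for all $s>0$. As $m(\lambda)=\E[g(S)]$, we have
\begin{equation}\label{eq:sign}
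\frac{e^{ks_*}}{k}\,\big(m(\lambda)-1\big)=\int_0^\infty e^{k(s_*-s)}\,\big(g(s)-1\big)\dd s .
\end{equation}
Neither $g$ nor $s_*$ depends on $\lambda$, and for every $s\neq s_*$ the integrand is strictly increasing in $k=2x_0\lambda$. Thus $m-1$ vanishes only once.

\medskip
\noindent{\bf (ii)} Suppose that $a=0$. By \eqref{eq:rep}, $p_\lambda$ is the probability density of $x_0-U+S$. Its mean is $x_0/2+1/(2x_0\lambda)$, which equals $x_0$ if and only if $\lambda=1/x_0^2$.
\end{proof}

\begin{remark}
In \cite[Appendix~B]{EIL}, uniqueness is drawn from the assertions that $F(\lambda)=m(\lambda)/(2\lambda)$ is unimodal with a maximum at $a/2$, and that $F(\lambda)-1/(2\lambda)$ is therefore unimodal. In fact $F(\lambda)=x_0\int_0^\infty e^{-2x_0\lambda s}g(s)\dd s$ is decreasing on all of $(0,\infty)$, and two decreasing functions may in general cross many times. The identity \eqref{eq:sign} thus also completes this step of the original argument.
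\end{remark}

\subsection{Relation to the steady states of neuron firing models}\label{sec:neuron}

Let $a>0$, and introduce the potential $v=x_0-x$ and the firing rate $N=e_0/a$. Then \eqref{eq:FP} becomes the stationary equation of \cite{CCP}, with diffusion coefficient $a_0=1/(2a)$, reset potential $V_R=0$, threshold $V_F=x_0$ and connectivity $b=V_F-V_R$. As noted in \cite{EIL}, this borderline case is not covered by \cite[Theorem~3.1]{CCP}. That theorem gives uniqueness when $b$ is negative or small, and existence when $0<b<V_F-V_R$ or $0<2a_0b<(V_F-V_R)^2V_R$. The recent uniqueness and convergence result \cite[Theorem~2]{RFI} also requires $b<V_F-V_R$.

The borderline is delicate because the mass of the candidate density tends to $(V_F-V_R)/b$ as the rate grows \cite[(3.13)]{CCP}. Here this limit is exactly $1$, so it does not tell whether the level $1$ is ever crossed. Evaluating the mass at the finite rate $1/x_0^2$ avoids the issue.

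\subsection{Dependence of the default rate on the parameters}\label{sec:param}

The monotonicity of $e_0$ in $a$ and $x_0$ was observed numerically in \cite{EIL}. It can be read off the representation \eqref{eq:rep}, which also shows that no bound independent of $a$ improves on \eqref{eq:bound}.

\begin{proposition}
The default rate $e_0=e_0(a,x_0)$ is strictly decreasing in $a\ge0$ and in $x_0>0$. Moreover, $e_0\to1/x_0^2$ as $a\downarrow0$.
\end{proposition}

\begin{proof}
Put $Z=S(2U-S)$; its law does not involve $a$. For $a>0$, \eqref{eq:sign} shows that $\E[e^{aZ}]-1$ has the sign of $\lambda-e_0(a,x_0)$. Let $a'>a>0$ and $\lambda=e_0(a,x_0)$. Jensen's inequality gives $\E[e^{a'Z}]>\E[e^{aZ}]^{a'/a}=1$, whence $e_0(a',x_0)<\lambda$. The comparison with $a=0$ is \eqref{eq:bound}.

The law of $Z/x_0^2$ depends only on $x_0^2\lambda$. Hence $e_0(a,x_0)=x_0^{-2}\,e_0(ax_0^2,1)$, which is strictly decreasing in $x_0$.

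Finally, fix $\lambda\in(0,1/x_0^2)$, so that $\E[Z]=x_0/k-2/k^2<0$. Since $Z$ is integrable and $Z\le x_0^2$, dominated convergence gives $(\E[e^{aZ}]-1)/a\to\E[Z]$ as $a\downarrow0$. Thus $\lambda<e_0<1/x_0^2$ for all small $a>0$.
\end{proof}

\appendix

\section{Blow-up for the evolutionary equation}\label{sec:blowup}

This appendix is independent of Theorem~\ref{thm:main}. It proves the blow-up criterion \cite[Theorem~4]{EIL} by the exponential moment method of \cite[Theorem~2.2]{CCP}, which is also the method of \cite{EIL}. There are only two changes. One integration replaces two uses of Gronwall's lemma, and a convexity inequality handles $a<0$, a case included in the statement in \cite{EIL} although the drift estimate used there needs $a\ge0$.

Let $p_0$ be a probability density on $(0,\infty)$. A global weak solution in the sense of \cite{EIL} is a pair of nonnegative functions $p\in L^\infty(\RR_+;L^1(0,\infty))$ and $\dot e\in L^1_{loc}(\RR_+)$, the density and the default rate. Of its definition we use only that, for $\phi\equiv1$ and for $\phi(x)=e^{-\mu x}$ with $\mu>0$,
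\begin{equation}\label{eq:weak}
\begin{split}
\int_0^\infty\phi(x)\,\big[p(t,x)-p_0(x)\big]\dd x
={}&\int_0^t\!\!\int_0^\infty\Big[\big(-a(x-x_0)-x_0\dot e_s\big)\phi'(x)+\frac12\phi''(x)\Big]p(s,x)\dd x\dd s\\
&+\big[\phi(x_0)-\phi(0)\big]\int_0^t\dot e_s\dd s\,;\quad t\ge0 .
\end{split}
\end{equation}

\begin{theorem}
Let $a\in\RR$ and $x_0>0$. No global weak solution exists if, for some $\mu>\max(2ax_0,0)$,
\[
\int_0^\infty e^{-\mu x}p_0(x)\dd x\ \ge\ c:=\frac{1-e^{-\mu x_0}}{\mu x_0}\,.
\]
\end{theorem}

\begin{proof}
Suppose that there is one. The choice $\phi\equiv1$ shows that $p(t,\cdot)$ has mass one. Now take $\phi(x)=e^{-\mu x}$ and $M(t)=\int_0^\infty\phi(x)p(t,x)\dd x\le1$. By \eqref{eq:weak}, $M$ is locally absolutely continuous and, for almost every $t$,
\[
M'=\mu x_0\,\dot e_t\,(M-c)+\frac{\mu^2}{2}M+a\mu\int_0^\infty(x-x_0)\,\phi(x)\,p(t,x)\dd x .
\]
If $a\ge0$, the last term is at least $-a\mu x_0M$. If $a<0$, it is at least $|a|(M-c)$. Indeed, $\mu(x_0-x)\phi(x)\ge\phi(x)-\phi(x_0)$ by convexity, and $\phi(x_0)\le c$ because $c$ is the average of $\phi$ over $[0,x_0]$. Writing $a^\pm=\max(\pm a,0)$, we obtain in both cases
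\[
(M-c)'\ge\beta_t\,(M-c)+\kappa c,\qquad
\kappa=\mu\Big(\frac\mu2-a^+x_0\Big)>0,\qquad
\beta_t=\mu x_0\dot e_t+a^-+\kappa\ge0 .
\]
Since $M(0)\ge c$, integration gives $M(t)-c\ge\kappa c\int_0^t\exp\big(\int_s^t\beta_r\dd r\big)\dd s\ge\kappa c\,t$. This contradicts $M\le1$ as soon as $t>(1-c)/(\kappa c)$.
\end{proof}

\end{document}
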